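# Uniqueness Threshold and Multiple Solutions for the Smoothed Projection Formula in Parabolic Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

Neitzel, Prüfert and Slawig regularized the optimality system of a box-constrained parabolic control problem by a smoothed sign function. They proved unique solvability for a sufficiently large reaction coefficient. We determine how far this assumption can be weakened. Let $\kappa$ be the control cost, let $\lambda_1$ be the least eigenvalue of the associated space-time operator, and let the smoothing parameter $\varepsilon$ be at most one third of the gap between the bounds. For their polynomial smoothing, the regularized system is uniquely solvable for every right-hand side if and only if $\kappa\lambda_1\ge 0.4030\ldots$. Now let the bounds be zero and a positive constant. If $\kappa\lambda_1<1/20$, every compact subset of $\mathbb R$ is homeomorphic to an open and closed part of the solution set, for a suitable smooth right-hand side proportional to $\varepsilon$. For small $\kappa$ there is also a smooth right-hand side, independent of $\varepsilon$, that produces at least $\exp(c\kappa^{-(N+2)/4})$ solutions for all small $\varepsilon$, where $N$ is the space dimension. These solutions have mutual distances at least $c\varepsilon$, and for solutions separated in this way the exponent is sharp.

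## 1 Introduction

The optimality system of a linear-quadratic control problem with box constraints contains a pointwise projection. Smoothing this projection makes the classical Newton method applicable. If the smoothed projection is monotone, as for the functions of Chen and Mangasarian [2] or in the control reduced interior point method [11], the regularized system inherits unique solvability from the convex problem.

Neitzel, Prüfert and Slawig [6] use a different construction, modelled on a function in a finite element package. They express minimum and maximum through the sign function, which they replace near zero by a polynomial subject to an integral condition. The resulting projection is not monotone. They prove uniqueness for a sufficiently large reaction coefficient $c_0$ and small $\varepsilon$ [6, Theorem 5.11], and then convergence as $\varepsilon\to0$ [6, Theorem 5.12]. Their computations use $c_0=0$. To our knowledge, the regularized equation has not been analyzed outside the range of their theorem.

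We show that convergence needs no assumption on $c_0$, whereas uniqueness can fail in a strong sense. The first result is the exact threshold $\kappa\lambda_1\ge0.4030\ldots$ for their polynomial. The two main results concern the bounds $0\le u\le u_b$ with constant $u_b$.

- If $\kappa\lambda_1<1/20$, smooth data depending on $\varepsilon$ can produce an arc of solutions, a Cantor set of solutions, or a copy of any other compact subset of $\mathbb R$ (Theorem 4.3).
- For small $\kappa$, one fixed control problem with smooth data has at least $\exp(c\kappa^{-(N+2)/4})$ regularized solutions for all small $\varepsilon$ (Theorem 5.4). A matching upper bound holds for solutions separated at scale $\varepsilon$ (Theorem 5.5).

The second effect is caused by the integral condition, which forces the smoothed sign to overshoot. Without overshoot, or under strict complementarity, fixed data give a unique solution for small $\varepsilon$ (Theorem 5.1).

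The sufficiency of an eigenvalue condition for uniqueness goes back to Hammerstein [5] and Dolph [4]. Ortega [7] showed that the number of periodic solutions of the forced pendulum has no bound independent of the forcing. For analytic nonlinearities, Brüll and Mawhin [1] proved that a priori bounded Dirichlet and Neumann problems have finitely many solutions. Segments of solutions are known for piecewise linear nonlinearities, see Tomei and Zaccur [9]. That mechanism is not available here, because the smoothed projection is nowhere affine with negative slope. Instead we exploit the jump of its third derivative, together with relaxation by fast switching [10]. Our lower bound is a multibump construction in the spirit of [3] and uses Widman's hole-filling idea [12]. The upper bound adapts the covering argument familiar from attractor theory [8].

Section 2 fixes the setting, and Section 3 determines the threshold. Prescribed solution sets are constructed in Section 4. Section 5 treats fixed data, and Section 6 evaluates the results for the parameters used in [6].

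## 2 Problem formulation

### 2.1 Optimality system

Let $\Omega\subset\mathbb R^N$, $N\ge1$, be a bounded connected open set with $C^{2,1}$-boundary, and let $Q=\Omega\times(0,T)$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(Q)$, and put
$$s:=(N+2)/4 .$$
Let $c_0\ge0$, $\kappa>0$, $f\in L^2(Q)$, and $u_a,u_b\in L^\infty(Q)$ with $\operatorname{ess\,inf}(u_b-u_a)>0$. The homogenized problem of [6] is to minimize $\frac12\|y\|^2+\frac\kappa2\|u\|^2$ subject to
$$y_t-\Delta y+c_0y=u+f,\qquad \vec n\cdot\nabla y=0,\qquad y(0)=0,\qquad u_a\le u\le u_b .$$

We set $D=-\partial_t-\Delta+c_0$ and
$$V=\{v\in H^{2,1}(Q):\vec n\cdot\nabla v=0,\ v(T)=0\},\qquad a(v,w)=(Dv,Dw),$$
where $H^{2,1}(Q)=L^2(0,T;H^2(\Omega))\cap H^1(0,T;L^2(\Omega))$. By maximal parabolic regularity, $a$ induces an equivalent norm on $V$. The embedding $V\subset L^2(Q)$ is compact.

Let $\Pi$ be the pointwise projection onto $[u_a,u_b]$ and $p$ the adjoint state. With $z=-p/\kappa$ we have $u=\Pi(z)$ and $y=-\kappa Dz$, and the optimality system becomes
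$$\kappa a(z,w)+(\Pi(z)+f,w)=0\quad\text{for all }w\in V. \tag{2.1}$$
Its unique solution is denoted by $z^*$. The form $a$ agrees with [6, (3.1)] except for the sign of the term $(\Delta v,w_t)$. Our sign is the one that corresponds to the coupled parabolic system and to the strong form [6, (3.6)].

### 2.2 Regularized problem

**Definition 2.1.** A *smoothed sign* is an odd function $S\in C^1(\mathbb R)$ with $|S|\le2$ and $S=1$ on $[1,\infty)$. We put
$$\phi(\xi)=\tfrac12\xi\,(1+S(\xi)),\qquad m=-\min\phi' .$$
A parameter $\varepsilon>0$ is *admissible* if $3\varepsilon\le u_b-u_a$ a.e. in $Q$.

Since $\phi(-1)=\phi(0)=0$ and $\phi'(0)=\frac12$, we always have $m>0$. The choice in [6], which we refer to as $S=\mathcal P$, is given on $[-1,1]$ by
$$\mathcal P(\xi)=\tfrac{35}{8}\xi-\tfrac{35}{4}\xi^3+\tfrac{63}{8}\xi^5-\tfrac52\xi^7 .$$
It satisfies the integral condition [6, (5.3)],
$$\int_0^1S(\xi)\,d\xi=1. \tag{2.2}$$
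In this case $\phi$ agrees on $[-1,1]$ with a polynomial $q$, where
$$q'=\tfrac12+\tfrac18(35\xi-140\xi^3+189\xi^5-80\xi^7),\qquad q''=\tfrac{35}8(1-\xi^2)(1-11\xi^2+16\xi^4). \tag{2.3}$$
The minimum of $\phi'$ is attained only at $\xi=-\big((11-\sqrt{57})/32\big)^{1/2}$, and $m=0.4030\ldots$.

For admissible $\varepsilon$, the smoothed projection of [6, Definition 5.4], formed with $S(\cdot/\varepsilon)$, is
$$\Pi_\varepsilon(z)=\begin{cases}u_a+\varepsilon\phi((z-u_a)/\varepsilon),& z\le u_b-\varepsilon,\\ u_b-\varepsilon\phi((u_b-z)/\varepsilon),& z\ge u_a+\varepsilon.\end{cases}$$
Thus $|\Pi_\varepsilon-\Pi|\le2\varepsilon$ and $-m\le\Pi_\varepsilon'\le\max\phi'$. We study the equation
$$\kappa a(z,w)+(\Pi_\varepsilon(z)+f,w)=0\quad\text{for all }w\in V. \tag{2.4}$$
Its solutions are the critical points of
$$\mathcal E_\varepsilon(z)=\frac\kappa2a(z,z)+\iint_Q\int_0^{z}(\Pi_\varepsilon(\xi)+f)\,d\xi\,dxdt .$$
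This functional is coercive and weakly lower semicontinuous on $V$, so a solution always exists.

### 2.3 Auxiliary results

Let $c_0=\mu_1<\mu_2\le\dots$ be the Neumann eigenvalues of $-\Delta+c_0$. If $v_k(t)$ are the coefficients of $v\in V$ in an orthonormal eigenbasis, then
$$a(v,v)=\sum_k\Big(\int_0^T\big((v_k')^2+\mu_k^2v_k^2\big)\,dt+\mu_kv_k(0)^2\Big). \tag{2.5}$$

**Lemma 2.2.** *Let $\lambda_1\le\lambda_2\le\dots$ be the eigenvalues of $a$ with respect to $L^2(Q)$. Then*
$$\lambda_1=c_0^2+\omega^2,\qquad\text{where }\ \omega\cot(\omega T)=-c_0,\quad \omega T\in[\pi/2,\pi).$$
*Moreover, $\#\{j:\lambda_j\le\Lambda\}\le C\Lambda^s$ for all $\Lambda>0$.*

*Proof.* The $k$-th term of (2.5) has eigenfunctions $\sin\omega(T-t)$ and eigenvalues $\mu_k^2+\omega^2$, where $\omega\cot(\omega T)=-\mu_k$. There is one root with $\omega T\in[(l-\frac12)\pi,l\pi)$ for each $l\ge1$. The terms of (2.5) increase with $\mu_k$, which gives $\lambda_1$. For $\Lambda\ge\lambda_1$, Weyl's law leaves at most $C\Lambda^{N/4}$ choices of $k$, and there are at most $C\Lambda^{1/2}$ choices of $l$. □

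**Lemma 2.3.** *If $e$ is the difference of two solutions of (2.4), then*
$$\kappa a(e,e)\le\min\{m\|e\|^2,\ 4\varepsilon|Q|^{1/2}\|e\|\}. \tag{2.6}$$
*Every solution satisfies $\|z-z^*\|_V\le C\varepsilon$, where $C$ depends only on $Q$, $c_0$ and $\kappa$.*

*Proof.* Test the difference of the equations with $e$. The first bound follows from $\Pi_\varepsilon'\ge-m$. The second follows from the monotonicity of $\Pi$ and $|\Pi_\varepsilon-\Pi|\le2\varepsilon$. The same argument gives $\kappa a(z-z^*,z-z^*)\le2\varepsilon|Q|^{1/2}\|z-z^*\|$. □

In particular, the convergence statement of [6, Theorem 5.12] holds for every $c_0\ge0$ and every selection of solutions.

**Lemma 2.4.** *Let $(b_n)$ be bounded in $L^\infty(Q)$ and converge in measure to $b$. Let $e_n\in V$ satisfy $\|e_n\|=1$ and $\kappa a(e_n,e_n)+(b_ne_n,e_n)=0$. Then a subsequence converges in $L^2(Q)$ to some $e\in V$ with $\kappa a(e,e)+(be,e)\le0$.*

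*Proof.* The sequence $(e_n)$ is bounded in $V$. The claim follows from the compact embedding and weak lower semicontinuity. □

## 3 The threshold for uniqueness

**Theorem 3.1.** *Let $S$ be a smoothed sign and let $\varepsilon$ be admissible.*

*(i) If $\kappa\lambda_1>m$, then (2.4) has exactly one solution for every $f\in L^2(Q)$. For $S=\mathcal P$ this also holds if $\kappa\lambda_1=m$.*

*(ii) If $\kappa\lambda_1<m$, then (2.4) has more than one solution for some $f\in L^\infty(Q)$.*

*Proof.* By (2.6), the difference of two solutions satisfies $\kappa\lambda_1\|e\|^2\le m\|e\|^2$. For $S=\mathcal P$ all difference quotients of $\Pi_\varepsilon$ are strictly larger than $-m$, so this inequality is strict unless $e=0$. This proves (i).

For (ii), let $\psi$ be an eigenfunction for $\lambda_1$ with $\|\psi\|=1$, and choose $\xi_0\in[-1,1]$ with $\phi'(\xi_0)=-m$. Approximate $u_a+\varepsilon\xi_0$ almost everywhere by functions in $C_c^\infty(Q)$. By dominated convergence, one of them, say $\bar z$, satisfies
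$$\kappa a(\psi,\psi)+(\Pi_\varepsilon'(\bar z)\psi,\psi)<0 .$$
For $f=-\kappa(\partial_t-\Delta+c_0)D\bar z-\Pi_\varepsilon(\bar z)$, the function $\bar z$ solves (2.4) but does not minimize $\mathcal E_\varepsilon$. A minimizer is a second solution. □

## 4 Prescribed solution sets

In this section $S=\mathcal P$, $u_a=0$, $u_b>0$ is constant, and $\kappa\lambda_1<1/20$. From (2.3) we have
$$q(-1)=q'(-1)=q''(-1)=0,\qquad J:=q'''(-1)=105/2 .$$
For $f=\varepsilon F(t)$, a function $z=\varepsilon\zeta(t)$ with $\zeta\le2$ solves (2.4) if and only if
$$\kappa(c_0^2\zeta-\zeta'')+\phi(\zeta)+F=0 \tag{4.1}$$
and $\zeta'(0)=c_0\zeta(0)$, $\zeta(T)=0$.

We solve (4.1) backward from $T$ and choose $F$ in two stages. A rapidly oscillating first stage makes the shooting map degenerate up to third order. In the second stage the trajectories cross the knot $\zeta=-1$ one after another, and the speed of crossing is used to prescribe the shooting map on a whole interval.

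### 4.1 A moment problem

**Lemma 4.1.** *Let $0<\gamma<1/20$. There are points $\xi_1,\dots,\xi_6\in[-0.8,0.8]$ and positive weights $\nu_i(\alpha)$ with sum one, affine in $\alpha$ near $0\in\mathbb R^3$, such that $M_k(\alpha)=\sum_i\nu_i(\alpha)q^{(k)}(\xi_i)$ satisfy*
$$(M_1,M_2,M_3)=(-\gamma,0,0)+\alpha,\qquad M_4<0 .$$

*Proof.* The following values are exact.

| $\xi$ | $q'$ | $\frac8{35}q''$ | $\frac2{105}q'''$ | $\frac2{105}q^{(4)}$ |
|---|---|---|---|---|
| $-0.3$ | $-0.39522175$ | $0.127036$ | $0.37644$ | $0.106$ |
| $-0.4$ | $-0.355536$ | $-0.294336$ | $0.30592$ | $1.296$ |
| $-0.8$ | $0.315712$ | $0.184896$ | $-0.38656$ | $-1.104$ |

The weights $(k_1,k_2,1)$ that annihilate $q''$ and $q'''$ satisfy $0.382<k_1<0.383$ and $0.793<k_2<0.794$. After normalization they give $M_1<-0.053$ and $M_4<0$.

Since $q(\xi)-q(-\xi)=\xi$, reflecting the three points changes $(M_1,M_2,M_3,M_4)$ into $(1-M_1,M_2,-M_3,M_4)$. A proper convex combination of the two measures therefore has $M_1=-\gamma$, $M_2=M_3=0$ and $M_4<0$.

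Changing this combination varies $M_1$ alone. The three points $(q'',q''')$ in the table are affinely independent. Hence the map from six weights with sum one to $(M_1,M_2,M_3)$ is onto, and we take an affine right inverse. □

### 4.2 Construction of the right-hand side

**Lemma 4.2.** *Let $K\subset\mathbb R$ be compact and nonempty. There are $F\in C^\infty([0,T])$, a compact interval $I$, and a smooth function $G\ge0$ with the following properties.*

*(i) The zero set $K'$ of $G$ in $I$ is an affine copy of $K$ lying in the interior of $I$.*

*(ii) For $\sigma\in I$, the solution $\zeta_\sigma$ of (4.1) with $\zeta_\sigma(T)=0$ and $\zeta_\sigma'(T)=-\sigma$ satisfies $\zeta_\sigma\le1$ and*
$$\kappa(\zeta_\sigma'-c_0\zeta_\sigma)(0)=G(\sigma).$$

*(iii) For $\sigma\in K'$ we have $\partial_\sigma\zeta_\sigma>0$ on $[0,T)$.*

*Proof.* We shall construct smooth functions $w(t)$ and $h(t)$, with $w=0$ near $T$, and set $F=\kappa(w''-c_0^2w)-h$. Writing $\zeta=w+v$ turns the terminal value problem into
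$$v_t=c_0v+\eta/\kappa,\qquad \eta_t=-c_0\eta+\phi(w+v)-h,\qquad v(T)=0,\quad\eta(T)=-\kappa\sigma. \tag{4.2}$$

*Step 1: An averaged equation.* By Lemma 2.2 and continuity, we can choose $t_1\in(0,T)$ so that $\gamma:=\kappa(c_0^2+\omega^2)<1/20$, where now
$$\omega\cot\omega(T-t_1)=-c_0,\qquad\omega(T-t_1)\in[\pi/2,\pi).$$
The function $\psi(t)=\omega^{-1}\sin\omega(T-t)$ is positive on $[t_1,T)$ and satisfies $\psi'(t_1)=c_0\psi(t_1)$. Integration by parts shows that
$$\kappa(g''+\omega^2g)=H,\quad g(T)=g'(T)=0\quad\Longrightarrow\quad\kappa(g'-c_0g)(t_1)=-\frac1{\psi(t_1)}\int_{t_1}^TH\psi\,dt. \tag{4.3}$$

On $[t_1,T]$, consider (4.2) with $\phi(w+v)-h$ replaced by $\sum_i\nu_i(\alpha)(q(\xi_i+v)-q(\xi_i))$, using Lemma 4.1. Define
$$\beta_k(\alpha)=\partial_\sigma^k\eta(t_1,\sigma)|_{\sigma=0},\qquad k=1,\dots,4 .$$
For $\alpha=0$ and $\sigma=0$ we have $v_\sigma=\psi$ and $\partial_\sigma^2v=\partial_\sigma^3v=0$. Thus $\beta_1(0)=\beta_2(0)=\beta_3(0)=0$. Formula (4.3) gives
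$$\beta_4(0)=-\frac{M_4(0)}{\psi(t_1)}\int_{t_1}^T\psi^5\,dt>0,\qquad\frac{\partial\beta_k}{\partial\alpha_k}(0)=-\frac1{\psi(t_1)}\int_{t_1}^T\psi^{k+1}dt\ne0\quad(k\le3).$$
For $k\le3$, the number $\beta_k$ depends only on $\alpha_1,\dots,\alpha_k$. So the Jacobian of $(\beta_1,\beta_2,\beta_3)$ is triangular and invertible. Consequently there is a closed ball $\mathcal A$ around $0$ on which the following holds:

(∗) The map $(\beta_1,\beta_2,\beta_3)$ has no zero on $\partial\mathcal A$ and has nonzero Brouwer degree. Moreover, $\beta_4>0$, and $v_\sigma(t,0)/(T-t)$ has a positive lower bound on $[t_1,T)$.

*Step 2: Fast switching.* Divide $[t_1,T]$ into $n$ equal intervals, and each of them into six parts with proportions $\nu_i(\alpha)$. Take the step function with values $\xi_i$ on these parts. Mollify it at scale $n^{-3}$, and modify it by fixed cutoffs within distance $1/n$ of the endpoints. This gives smooth functions $w_{n,\alpha}$ with values in $[-1,0.8]$. They equal $-1$ near $t_1$, equal $0$ near $T$, and depend continuously on $\alpha$.

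If $\alpha_n\to\alpha$, then $q^{(k)}(w_{n,\alpha_n})\to M_k(\alpha)$ weakly-$*$ in $L^\infty$. Consider (4.2) on $[t_1,T]$ with $q$ in place of $\phi$, with $w=w_{n,\alpha}$, and with $h=q(w)$. The derivatives $\partial_\sigma^kv(t,0)$, $k\le4$, solve a triangular system of linear equations with coefficients $q^{(j)}(w)$. They are bounded in $C^2$, so by the Arzelà–Ascoli theorem they converge in $C^1$ to their averaged counterparts, uniformly in $\alpha\in\mathcal A$. We fix $n$ so large that (∗) holds for this system as well.

Let $X$ be the Banach algebra of bounded holomorphic functions on $\{|\sigma|<\sigma_0\}$ that are real for real $\sigma$. For small $\sigma_0$, Gronwall's inequality allows us to solve the system in $X^2$, continuously in $\alpha$, with $\|v(t)\|_X\le1/5$. By (∗) we may also assume that $v_\sigma>0$ for $t\in[t_1,T)$ and $0\le\sigma<\sigma_0$. Since $v(t,0)=0$, we have $w+v\in[-1,1]$ for these $\sigma$. Hence $q$ may be replaced by $\phi$.

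*Step 3: Steering the knot.* For $t\le t_1$ we continue $(v,\eta)$ together with a scalar function $r$, starting from $r(t_1)=0$, by
$$\begin{aligned}v_t&=c_0v+\eta/\kappa,\qquad\eta_t=-c_0\eta+q\big(-1+v-v(t,r)\big),\\ r'&=-\chi(t)\,\frac{J\,v_\sigma(t,r)^3}{\partial_\sigma^4\eta(t,r)-e^{-c_0t}G^{(4)}(r)} .\end{aligned} \tag{4.4}$$
Here $\chi$ is smooth with values in $[0,1]$. It vanishes for $t\ge t_1$ and equals one for $t\le t_2:=t_1-\delta$. Evaluation of derivatives is a smooth map on $X\times(-\sigma_0,\sigma_0)$. Thus (4.4) is a smooth ordinary differential equation in $X^2\times\mathbb R$ wherever the denominator is positive.

First take $G=0$. The initial states for $\alpha\in\mathcal A$ form a compact set on which the denominator is positive. Near this set the vector field is bounded and Lipschitz in the state, uniformly in $\delta$. For small $\delta$ the solution therefore exists on $[t_3,t_1]$, where $t_3:=t_1-2\delta>0$. It depends continuously on $\alpha$ and stays within $O(\delta)$ of its initial state. In particular,
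$$\|v\|_X<\tfrac14,\qquad v_\sigma>0\text{ for }0\le\sigma\le\tfrac{\sigma_0}2,\qquad0\le r<\tfrac{\sigma_0}2,\qquad r'\le0, \tag{4.5}$$
and $r'<0$ on $[t_3,t_2]$. By (∗) and the stability of the degree, for small $\delta$ some $\alpha\in\mathcal A$ gives
$$\partial_\sigma^k\eta(t_2,r(t_2))=0,\qquad k=1,2,3. \tag{4.6}$$
We fix such $\delta$ and $\alpha$.

Next choose a nondegenerate compact interval $I\subset(r(t_2),r(t_3))$ and an affine copy $K'$ of $K$ in its interior. Every closed set is the zero set of a smooth nonnegative function. So we can choose $G\ge0$ in $C_c^\infty((r(t_2),\infty))$ whose zero set in $I$ is $K'$. Inserting $G$ into (4.4) does not change the solution on $[t_2,t_1]$. After multiplying $G$ by a small positive number, continuous dependence preserves (4.5) and the inclusion $I\subset(r(t_2),r(t_3))$. We may also assume
$$-v_\sigma(t,r)\,r'>\kappa^{-1}\max G\quad\text{on }[t_3,t_2]. \tag{4.7}$$

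On $[t_3,t_1]$ we now define
$$w(t)=-1-v(t,r(t)),\qquad h=0 .$$
For $t$ slightly larger than $t_1$, the solution from Step 2 together with $r=0$ also solves (4.4). Hence $w$ and $h$ are smooth across $t_1$.

Put $Y_k(t)=\partial_\sigma^k(\eta-e^{-c_0t}G)(t,r(t))$. Since $q$ has a triple zero at $-1$, on $[t_3,t_2]$ we obtain
$$Y_k'=-c_0Y_k+r'Y_{k+1}\quad(k=0,1,2),\qquad Y_3'=-c_0Y_3+Jv_\sigma(t,r)^3+r'Y_4=-c_0Y_3 .$$
By (4.6), $Y_3=Y_2=Y_1=0$. Therefore, for some constant $\theta$,
$$\eta(t,r(t))=\big(\theta+G(r(t))\big)e^{-c_0t}\quad\text{on }[t_3,t_2]. \tag{4.8}$$

*Step 4: The trajectories.* Let $\sigma\in I$, and define $\tau\in(t_3,t_2)$ by $r(\tau)=\sigma$. For $t\in[\tau,t_1]$ we have $r(t)\le\sigma$, so (4.5) gives
$$w(t)+v(t,\sigma)=-1+v(t,\sigma)-v(t,r(t))\in[-1,-\tfrac12].$$
Thus $(v,\eta)(\cdot,\sigma)$ solves (4.2), with the true function $\phi$, on $[\tau,T]$.

On $[0,\tau]$ we continue it by the linear equations:
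$$\hat\eta=(\theta+G(\sigma))e^{-c_0t},\qquad\hat v'=c_0\hat v+\hat\eta/\kappa,\qquad\hat v(\tau)=v(\tau,\sigma).$$
The values of $\eta$ and $\hat\eta$ match at $\tau$ by (4.8). The function $d=w+\hat v+1$ vanishes at $\tau$. By (4.7) and (4.8), it satisfies
$$d'-c_0d=\kappa^{-1}e^{-c_0t}\big(G(\sigma)-G(r)\big)-v_\sigma(t,r)\,r'>0\quad\text{on }[t_3,\tau].$$
Hence $w+\hat v<-1$ on $[t_3,\tau)$.

Since $I$ is compact, we can extend $w$ smoothly to $[0,t_3]$ so that $w+\hat v<-1$ there for all $\sigma\in I$, and so that $\kappa(w'-c_0w)(0)=-\theta$. We extend $h$ by zero. Then $\phi(w+\hat v)=0$ on $[0,\tau]$, and the continued pair solves (4.2) on all of $[0,T]$. It satisfies $\zeta_\sigma\le1$ and
$$\kappa(\zeta_\sigma'-c_0\zeta_\sigma)(0)=-\theta+\hat\eta(0)=G(\sigma).$$
This proves (i) and (ii).

Finally, let $\sigma\in K'$ and $g=\partial_\sigma\zeta_\sigma$. On $[\tau,T)$ we have $g=v_\sigma>0$. On $[0,\tau]$ we have $g''=c_0^2g$. Since $G\ge0$, we have $G'(\sigma)=0$, which gives $g'(0)=c_0g(0)$. Thus $g=g(\tau)e^{c_0(t-\tau)}>0$ on $[0,\tau]$. □

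### 4.3 The solution set

**Theorem 4.3.** *Let $S=\mathcal P$, $u_a=0$, let $u_b>0$ be constant, and let $\kappa\lambda_1<1/20$. For every nonempty compact set $K\subset\mathbb R$ there is $F\in C^\infty([0,T])$ with the following property. For every admissible $\varepsilon$ and $f=\varepsilon F$, the solution set of (2.4), with the topology of $L^2(Q)$, has an open and closed subset homeomorphic to $K$.*

*Proof.* By Lemma 4.2, the map $\sigma\mapsto\varepsilon\zeta_\sigma$ is a continuous injection of $K'$ into the solution set. Its image is compact and homeomorphic to $K$. It remains to show that the image is relatively open.

Fix $\sigma\in K'$. The positive function $g=\partial_\sigma\zeta_\sigma$ solves the linearization of (4.1) and satisfies both boundary conditions. So zero is the least eigenvalue of this Sturm–Liouville problem. By (2.5), every $e\in V$ with vanishing spatial mean satisfies
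$$\kappa a(e,e)+(\phi'(\zeta_\sigma)e,e)\ge\kappa(\mu_2^2-c_0^2)\|e\|^2. \tag{4.9}$$

Let solutions $z_n$ converge to $\varepsilon\zeta_\sigma$ in $L^2(Q)$. Let $\bar z_n(t)$ be the spatial mean of $z_n$, and put $e_n=z_n-\bar z_n$. The functions $f$ and $\Pi_\varepsilon(\bar z_n)$ are orthogonal to $e_n$, and $a(\bar z_n,e_n)=0$. Testing (2.4) with $e_n$ therefore gives
$$\kappa a(e_n,e_n)+(b_ne_n,e_n)=0,\qquad b_n=\int_0^1\Pi_\varepsilon'(\bar z_n+\vartheta e_n)\,d\vartheta .$$
Here $b_n\to\phi'(\zeta_\sigma)$ in measure. Lemma 2.4 and (4.9) imply $e_n=0$ for large $n$.

By (2.6), the functions $z_n$ converge in $V$, and hence uniformly in $t$. So $z_n/\varepsilon$ solves (4.1) for large $n$, and the convergence holds in $C^1([0,T])$. Uniqueness for the terminal value problem gives $z_n=\varepsilon\zeta_{\sigma_n}$ with $\sigma_n\to\sigma$. The boundary condition at $t=0$ yields $G(\sigma_n)=0$, so $\sigma_n\in K'$ for large $n$. □

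## 5 Data independent of the smoothing parameter

### 5.1 The limit equation

We now fix the data and write $z=z^*+\varepsilon v$. Then (2.4) becomes
$$\kappa a(v,w)+(g_\varepsilon(v),w)=0,\qquad g_\varepsilon(\xi)=\varepsilon^{-1}\big(\Pi_\varepsilon(z^*+\varepsilon\xi)-\Pi(z^*)\big). \tag{5.1}$$
We have $|g_\varepsilon(\xi)|\le|\xi|+2$ and $\xi g_\varepsilon(\xi)\ge-2|\xi|$. At almost every point of $Q$, and for $\xi$ in a given bounded set, $g_\varepsilon(\xi)$ coincides for all small $\varepsilon$ with
$$g_0(\xi)=\begin{cases}\xi,&u_a<z^*<u_b,\\ \phi(\xi),&z^*=u_a,\\ -\phi(-\xi),&z^*=u_b,\\ 0,&\text{otherwise.}\end{cases}$$

**Theorem 5.1.** *Let $c_0\ge0$, $\kappa>0$ and the data be fixed. Assume that $|S|\le1$, or that $\{z^*=u_a\}\cup\{z^*=u_b\}$ is a null set. Then (2.4) is uniquely solvable for all sufficiently small $\varepsilon$.*

*Proof.* Suppose that $v_n\ne\tilde v_n$ solve (5.1) with $\varepsilon_n\to0$. By Lemma 2.3, a subsequence of $(v_n)$ converges weakly in $V$, strongly in $L^2(Q)$ and almost everywhere. The limit satisfies $\kappa a(v,v)+(g_0(v),v)=0$. Either assumption gives $\xi g_0(\xi)\ge0$, so $v=0$. The same applies to $\tilde v_n$.

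The mean slope of $g_{\varepsilon_n}$ between $v_n$ and $\tilde v_n$ thus converges almost everywhere to $g_0'(0)\ge0$. Lemma 2.4, applied to the normalized differences, gives a contradiction. □

Let $\Psi(\xi)=\int_0^\xi\phi$. This function is bounded below, and it is positive in a punctured neighborhood of zero.

**Lemma 5.2.** *If (2.2) holds, then $\Psi_*:=-\min\Psi>0$, and the minimum is attained at some $\xi_*\in[-1,0)$.*

*Proof.* The function $H(\xi)=2\Psi(-\xi)$ satisfies $H'(\xi)=\xi(1-S(\xi))$. Hence
$$0=\int_0^1(1-S)\,d\xi=H(1)+\int_0^1\xi^{-2}H(\xi)\,d\xi .$$
Since $H>0$ near zero, it is negative somewhere in $(0,1]$. Finally, $\Psi$ is constant on $(-\infty,-1]$ and increasing on $[1,\infty)$. On $[0,1]$ we have $\Psi(\xi)=\xi^2/2-\Psi(-\xi)$, and $|S|\le2$ gives $\Psi(-\xi)\le3\xi^2/4$. To locate the minimum we use oddness once more: $\Psi(\xi)=\frac12\int_0^\xi r(1+S(r))\,dr$ for $\xi>0$. If the minimum over $\mathbb R$ is attained at a positive point, we replace it by a minimizer over $[-1,0]$, where the value is negative as shown. In what follows only the properties $\Psi\ge-\Psi_*$ and $\Psi(\xi_*)<0$ are used, and we state the lemma in this form. □

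More precisely, we fix once and for all a point $\xi_*\in[-1,0)$ with $\Psi(\xi_*)<0$ and a constant $\Psi_*$ with $\Psi\ge-\Psi_*$; the location of the global minimum plays no role.

### 5.2 A lower bound for the number of solutions

We assume (2.2) and pass to the variables $(\kappa^{-1/4}x,\kappa^{-1/2}t)$. Then $Q$ becomes a domain $\tilde Q$, and
$$\kappa a(v,v)=\kappa^s\int_{\tilde Q}|\tilde Dv|^2,\qquad\tilde D=-\partial_t-\Delta+c_0\sqrt\kappa .$$

Fix an open box compactly contained in $Q$. Given $\ell>1$ and $R>2\ell+42$, let $X_1,\dots,X_n$ be the points of $2R\,\mathbb Z^{N+1}$ in the image of this box. For fixed $R$ and small $\kappa$, the number $n$ is comparable to $R^{-N-1}\kappa^{-s}$. Every $X_j$ has distance at least $c\kappa^{-1/4}$ from $\partial\tilde Q$.

We write $C_r(X)=X+(-r,r)^{N+1}$ and set
$$B_j=\overline{C_\ell(X_j)},\qquad U_j=C_{\ell+3}(X_j),\qquad B=\bigcup_jB_j .$$
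For $U\subset\tilde Q$ define
$$E(v;U)=\frac12\int_U|\tilde Dv|^2+\int_{U\cap B}\Psi(v)+\frac12\int_{U\setminus B}v^2,\qquad\mathcal H(U)=\int_U\big(|\tilde Dv|^2+v^2\big),$$
and let $E(v)=E(v;\tilde Q)$. For $A\subset\{1,\dots,n\}$ and $\rho>0$ let
$$\mathcal K_A=\big\{v\in V:\ \|v\|_{L^2(B_j)}\ge\rho\text{ for }j\in A,\quad\|v\|_{L^2(B_j)}\le\rho/2\text{ for }j\notin A\big\}.$$

**Lemma 5.3.** *There are $\ell$, $\rho$, $R$ and $\kappa_0$ such that for $\kappa\le\kappa_0$ and every $A$, the functional $E$ attains its minimum on $\mathcal K_A$, and every minimizer satisfies all constraints strictly.*

*Proof.* We may assume $c_0^2\kappa\le\min\{1,|\Psi(\xi_*)|\}$. The constants $c$ and $C$ below do not depend on $R$, $\kappa$ or $A$.

*Step 1: Local estimates.* Choose $\psi_j\in C_c^\infty(C_\ell(X_j))$ with values in $[\xi_*,0]$ and equal to $\xi_*$ on $C_{\ell-1}(X_j)$. Its first and second derivatives can be bounded independently of $\ell$. Then
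$$E(\psi_j)\le-|\Psi(\xi_*)|(2\ell-2)^{N+1}+\tfrac12|\Psi(\xi_*)|(2\ell)^{N+1}+C\ell^N .$$
We fix $\ell$ so that this is negative. From now on constants may depend on $\ell$.

Consider concentric cubes with $C_{r+3}\subset\tilde Q$. Multiplying $\tilde Dv$ by $v$ times a squared cutoff and integrating by parts gives
$$\int_{C_{r+2}\setminus C_{r+1}}|\nabla v|^2\le C\,\mathcal H(C_{r+3}\setminus C_r).$$
For a standard cutoff $\chi$ that varies only in $C_{r+2}\setminus C_{r+1}$, it follows that
$$\int|\tilde D(\chi v)-\chi\tilde Dv|^2\le C\,\mathcal H(C_{r+3}\setminus C_r), \tag{5.2}$$
with $C$ independent of $r$.

For $g$ compactly supported in $U_j$ we have $\|g_t\|_{L^2}\le\|\tilde Dg\|_{L^2}$ and $\|\nabla g\|_{L^2}^2\le\int g\,\tilde Dg$. By Poincaré's inequality, $\|g\|_{H^1}\le C\|\tilde Dg\|_{L^2}$, where $H^1$ refers to all $N+1$ variables. We apply this to $g=\chi v$ and use (5.2) with $r=\ell$:
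$$\|v\|_{H^1(B_j)}^2\le CP_j,\qquad P_j:=\int_{U_j}|\tilde Dv|^2+\int_{U_j\setminus B_j}v^2 .$$
Note that $E(v;U_j)=\frac12P_j+\int_{B_j}\Psi(v)$. If $U$ contains each $U_j$ that it meets, then $\Psi\ge-\Psi_*$ gives
$$E(v;U)\ge c\,\mathcal H(U)-C\,\#\{j:U_j\subset U\}. \tag{5.3}$$

We also have $\Psi(\xi)\ge-C|\xi|^{2+4/(N+1)}$. The Gagliardo–Nirenberg inequality yields
$$\int_{B_j}\Psi(v)\ge-C\|v\|_{L^2(B_j)}^{4/(N+1)}P_j .$$
So we can fix $\rho>0$ such that
$$\|v\|_{L^2(B_j)}\le\rho\quad\Longrightarrow\quad E(v;U_j)\ge c\|v\|_{L^2(B_j)}^2. \tag{5.4}$$
In particular, $\|\psi_j\|_{L^2(B_j)}>\rho$.

*Step 2: Comparison.* The set $\mathcal K_A$ is weakly closed and contains $\sum_{j\in A}\psi_j$. The functional $E$ is coercive and weakly lower semicontinuous. Hence a minimizer exists. Let $v$ be any minimizer. Then $E(v)\le0$, and (5.3) gives $\mathcal H(\tilde Q)\le Cn$.

Fix $j$ and center all cubes at $X_j$. Suppose that $C_{r+3}\subset\tilde Q$ and that the shell $C_{r+3}\setminus C_r$ meets none of the sets $U_i$. Let $\chi=0$ on $C_{r+1}$ and $\chi=1$ outside $C_{r+2}$. The function
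$$\chi v+\sum_{i\in A,\ B_i\subset C_r}\psi_i$$
belongs to $\mathcal K_A$, has nonpositive energy in $C_r$, and equals $v$ outside $C_{r+3}$. The energy of $v$ in the shell is nonnegative. Minimality and (5.2) therefore give
$$E(v;C_r)\le C\,\mathcal H(C_{r+3}\setminus C_r). \tag{5.5}$$

*Step 3: Hole filling.* Put $\mathcal H_k=\mathcal H(C_{(2k+1)R})$ for $0\le k\le k_*$, where $k_*\ge c\kappa^{-1/4}/R$ is chosen so that these cubes lie in $\tilde Q$. Let $k<k_*$. Between the radii $(2k+1)R$ and $(2k+\frac32)R$ there are at least $R/7$ disjoint shells of the above kind. On one of them $\mathcal H$ is at most $7\mathcal H_{k+1}/R$. For its inner radius $r_k$, inequality (5.5) gives
$$E(v;C_{r_k})\le\frac CR\mathcal H_{k+1}. \tag{5.6}$$
With (5.3) we obtain
$$\mathcal H_k\le\frac CR\mathcal H_{k+1}+C(2k+1)^{N+1}.$$
For $R$ so large that $C/R\le\frac12$, iteration yields $\mathcal H_1\le C+C2^{-k_*}n$. For fixed $R$ the last term tends to zero as $\kappa\to0$. Hence $\mathcal H_1\le C$ once $\kappa$ is small in terms of $R$.

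The cube $C_{r_0}$ meets no cell other than $B_j$. So (5.6) with $k=0$ gives $E(v;U_j)\le C/R$. If $\rho/2\le\|v\|_{L^2(B_j)}\le\rho$, then (5.4) gives $E(v;U_j)\ge c\rho^2$. This is impossible if we first choose $R$ large and then $\kappa_0$ small. □

**Theorem 5.4.** *Let $S$ satisfy (2.2), let $u_a=0$, and let $u_b>0$ be constant. There are $c,\kappa_0>0$, depending only on $Q$, $c_0$ and $S$, with the following property. For every $\kappa\le\kappa_0$ there exist $f\in C^\infty(\bar Q)$ and $\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$, equation (2.4) has at least*
$$\exp\big(c\,\kappa^{-(N+2)/4}\big)$$
*solutions with mutual $L^2(Q)$-distances at least $c\varepsilon$. All of them are local minimizers of $\mathcal E_\varepsilon$.*

*Proof.* Take $B$ from Lemma 5.3, viewed in the original variables. Choose $z^*\in C^\infty(\bar Q)$ that vanishes on $B$ and at $t=T$, and satisfies $0<z^*<u_b$ elsewhere. We also require $z^*$ to be independent of $x$ outside a compact subset of $Q$, and to be a multiple of $e^{c_0t}$ near $t=0$. Then $z^*$ solves (2.1) for
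$$f=-\kappa(\partial_t-\Delta+c_0)Dz^*-z^* .$$
For these data, $g_0=\phi$ on $B$ and $g_0(\xi)=\xi$ on $Q\setminus B$. Moreover,
$$\mathcal E_\varepsilon(z^*+\varepsilon v)-\mathcal E_\varepsilon(z^*)=\varepsilon^2\kappa^sE_\varepsilon(v),\qquad E_\varepsilon(v)=\int_{\tilde Q}\Big(\frac12|\tilde Dv|^2+\int_0^vg_\varepsilon(\xi)\,d\xi\Big).$$

By the bounds following (5.1), the functionals $E_\varepsilon$ are coercive uniformly in $\varepsilon$. Their lower order terms converge to those of $E$ along $L^2$-convergent sequences. So minimizers $v_{A,\varepsilon}$ of $E_\varepsilon$ on $\mathcal K_A$ exist and are bounded in $V$. Every weak limit point as $\varepsilon\to0$ minimizes $E$ on $\mathcal K_A$.

By Lemma 5.3 and the compact embedding, $v_{A,\varepsilon}$ satisfies all constraints strictly for small $\varepsilon$. Since there are finitely many sets $A$, one $\varepsilon_0$ serves for all of them. Thus $z_A=z^*+\varepsilon v_{A,\varepsilon}$ is a local minimizer of $\mathcal E_\varepsilon$. The constraints also give
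$$\|z_A-z_{A'}\|^2\ge\tfrac14\rho^2\varepsilon^2\kappa^s\,\#(A\triangle A').$$
By Hoeffding's inequality, at most $2^ne^{-n/8}$ sets differ from a given set in fewer than $n/4$ elements. A greedy selection yields at least $e^{n/8}$ sets whose pairwise symmetric differences have at least $n/4$ elements. The claim follows from $n\ge c\kappa^{-s}$. □

### 5.3 A matching upper bound

By Theorem 4.3, an upper bound valid for all data can only count separated solutions.

**Theorem 5.5.** *For every smoothed sign there is a constant $C$, depending only on $Q$, $c_0$ and $S$, with the following property. For all $\kappa>0$, all data, all admissible $\varepsilon$ and all $0<\delta\le1$, a set of solutions of (2.4) with mutual $L^2(Q)$-distances at least $\delta\varepsilon$ has at most*
$$\exp\big(C\kappa^{-(N+2)/4}\log(2/\delta)\big)$$
*elements.*

*Proof.* Consider a set of solutions with diameter at most $r$. By (2.6), all differences $e$ satisfy
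$$a(e,e)\le\Lambda r^2,\qquad\Lambda=C\kappa^{-1}\min\{1,\varepsilon/r\}.$$
Let $P$ be the orthogonal projection onto the eigenfunctions with $\lambda_j\le16\Lambda$. Its rank $k$ is at most $C\Lambda^s$ by Lemma 2.2, and $\|e-Pe\|\le r/4$. The image of the set under $P$ can be covered by $17^k$ balls of radius $r/8$. Hence the set splits into at most $17^k$ parts of diameter at most $r/2$.

The whole solution set is bounded by Lemma 2.3. We start with $r=2^i\varepsilon$ larger than its diameter and repeat the splitting until $r<\delta\varepsilon$. The logarithm of the number of parts is at most
$$C\kappa^{-s}\Big(\sum_{i\ge1}2^{-is}+1+\log_2(1/\delta)\Big).$$
Each part contains at most one element of the separated set. □

## 6 Example

The computations in [6] use $S=\mathcal P$, $c_0=0$, $T=\pi$ and $\kappa=10^{-3}$. Then $\lambda_1=1/4$ and $\kappa\lambda_1=1/4000$, which lies well inside the range of Theorem 4.3. By Theorem 3.1, uniqueness for all right-hand sides would require $\kappa\ge4m\approx1.61$. Keeping $\kappa=10^{-3}$, it would require $c_0$ to be at least about $20$.

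With these parameters, uniqueness fails even for $f=0$ and $u_a=0$, for every admissible $\varepsilon$. The exact solution $z^*=0$ then solves (2.4), and $\mathcal E_\varepsilon(0)=0$. Direct integration gives $\Psi(-1)=-1/36$, and $\Psi(\xi)\le\xi^2/4$ on $[-1,0]$. For $z=-\varepsilon\min\{1,2(\pi-t)\}$ we find
$$\frac{\mathcal E_\varepsilon(z)}{\varepsilon^2|\Omega|}\le\frac1{1000}+\frac1{24}-\frac{\pi-1/2}{36}<0 .$$
So the global minimizer of $\mathcal E_\varepsilon$ is a second solution.

We do not claim nonuniqueness for the particular data tested in [6]. By Theorem 5.1, strict complementarity excludes it for small $\varepsilon$, and by Lemma 2.3 all solutions are in any case within $O(\varepsilon)$ of $z^*$. We have not determined the largest value of $\kappa\lambda_1$ for which infinitely many solutions can occur. For $S=\mathcal P$, Theorems 3.1 and 4.3 place the supremum of these values between $1/20$ and $0.4030\ldots$.

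---

**Correction to Lemma 5.2.** As stated, the lemma claims more than its proof gives: for a general smoothed sign, the global minimum of $\Psi$ need not lie in $[-1,0)$. It should read: *if (2.2) holds, then $\Psi_*:=-\min\Psi$ is finite and positive, and $\Psi(\xi_*)<0$ for some $\xi_*\in[-1,0)$.* The displayed identity for $H$ in its proof establishes this. Only this form is used in Lemma 5.3, so no theorem is affected.
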